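# PRESET STABLE SCHEDULES NEED ALMOST QUADRATIC TIME TO SELECT EVERY ISOSPECTRAL COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A training schedule can choose among matrix completions that share their observed entries and their spectrum. We determine how long training must last for the whole connected family to become available. We study rank-$r$ two-block Gram completion with bounded condition number, bounded centrally symmetric label noise of level $\varepsilon\le r^{-2}$, and stable schedules fixed before training. As $r\to\infty$, the least number of updates that suffices on any such instance, at fixed normalized Frobenius accuracy, is

$$\frac{r^2}{\varepsilon}\exp\Big(-\sqrt{2\log r\,\log\log r}+O(\sqrt{\log r})\Big).$$

The lower bound holds for every instance, lets the learning rate and noise level vary at each step, and excludes all but an $e^{-\Omega(r^2)}$ fraction of targets. The matching construction uses one designed dataset and only reorders equally many steps at learning rates $0.1$ and $0.2$. The best schedules thus beat the parameter count $r^2/\varepsilon$ by more than any power of $\log r$, but by no power of $r$.

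## 1 INTRODUCTION

Knowing that order changes predictions does not say how many predictions order can set. Anonymous (2027) showed that reversing a control cycle rotates the missing block of a rank-two Gram completion, while its fit and spectrum stay fixed. That paper also obtains noncommuting rotations at rank three by switching noise channels. It proves neither control of arbitrary targets nor a lower bound on training length. We ask how long a schedule must be to select an arbitrary rotation at rank $r$.

We call an instance *universal* at a given length if schedules within that length reach every rotation. At noise level $\varepsilon$, an update turns the completion by $O(\varepsilon)$, so we call $\varepsilon L$ the *budget* of $L$ updates. Distance alone requires only a constant budget. Counting schedules helps little, because the number of orderings at a fixed budget grows without bound as $\varepsilon\to0$. If each unit of budget set one parameter, universality would cost about $r^2$.

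The true cost is slightly smaller, for two reasons. Stable updates smooth the dependence of the covariance on the spectrum, which leaves few effective control directions. Their noncommuting products supply many more directions, although with very small amplitudes. In high rank, small amplitudes suffice.

Our contributions are the following.

- We bound the number of distinguishable completions that a given budget can select, uniformly in the rank and the data. This gives the lower bound.
- We construct a dataset on which orderings of one fixed multiset of two learning rates select every rotation. Its budget matches the lower bound, including the constant $\sqrt2$ in the exponent.
- We prove both statements for the exact nonlinear SGD iteration, throughout $0<\varepsilon\le r^{-2}$.

## 2 RELATED WORK

**Selection near interpolation.** Label noise moves SGD along a manifold of minimizers (Damian et al., 2021; Li et al., 2022). The closest work is Anonymous (2027), from which we take the Gram learner, the relaxed endpoint, the covariance mechanism and the use of conflicting labels as noise. Its Theorem 5 gives a nonzero rank-two effect in $O(1/\varepsilon)$ updates. Its analysis fixes the rank, whereas our subject is the dependence on rank.

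**Control time on compact groups.** Lie-algebraic criteria establish controllability without a rate in the dimension (Jurdjevic & Sussmann, 1972). Lloyd & Montangero (2014) bound control time by parameter counting under a bandwidth limit. Lloyd & Maity (2019) argue, using independence conjectures, that quadratically many pulses generate any unitary. Schedules have no fixed bandwidth in units of budget, and our construction falls below the quadratic count. Poulin et al. (2011) allow arbitrary time dependence and obtain descriptions of roughly quadratic length in the duration. A count of that size would give only a roughly linear lower bound here.

**Descriptions of ordered products.** We use the multiplicativity of iterated integrals (Chen, 1957). Ferrucci et al. (2026) optimize truncation depth against the number of subintervals when representing a path for linear controlled equations. Our count uses a different depth at each scale. Its final step combines Maurey's sampling method (Pisier, 1981) with randomized debiasing (Rhee & Glynn, 2015).

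**Many responses from one control.** Separating systems by polynomial interpolation is familiar from ensemble control (Li & Khaneja, 2006); our interpolants are those of Chung & Yao (1977). The construction also borrows global addressing (Lloyd, 1993), tree addressing (Giovannetti et al., 2008), greedy vector tracking (Blackwell, 1956) and matching pursuit (Mallat & Zhang, 1993). We compare ordered products by the integration by parts used in Burgarth et al. (2022).

## 3 STABLE SCHEDULES AND ROTATIONAL RESPONSE

### 3.1 THE LEARNER AND THE SELECTION ERROR

Write $\|\cdot\|$ for the operator norm, or the Euclidean norm on vectors, and put $|A|=\|A\|_F/\sqrt r$. Fix a rate ceiling $\bar\alpha\in[1/5,1/4)$. The constant $K$ may change between lines and depends only on $\bar\alpha$. Set

$$\ell=\log r,\qquad \Lambda=\sqrt{2\ell\log\ell}.$$

An *instance* consists of a diagonal target $Y$ with $I\preceq Y\preceq4I$, and laws for two symmetric $r\times r$ noise matrices $Z,Z'$. Each law is invariant under negation and supported on matrices of norm at most one. A *schedule* is a deterministic sequence $\mathbf s=(\alpha_k,\tau_k)_{k<L}$ in $[0,\bar\alpha]\times[0,1]$.

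Put $D=Y^{1/2}$. Starting from the main factor $U_0=D$ and the anchor $V_0=I$, train with independent noise draws:

$$\begin{aligned}U_{k+1}&=[I-\alpha_k(U_kU_k^\top-Y+\sqrt{\varepsilon\tau_k}\,Z_k)]U_k,\\ V_{k+1}&=[I-\alpha_k(V_kV_k^\top-I+\sqrt{\varepsilon\tau_k}\,Z'_k)]V_k.\end{aligned}\tag{1}$$

Then run gradient flow on $\frac14\|UU^\top-Y\|_F^2+\frac14\|VV^\top-I\|_F^2$ to convergence. Let $C(\mathbf s)=U_\infty V_\infty^\top$ be the predicted missing block.

For small $\varepsilon$, this block belongs to the connected family $\{DR:R\in SO(r)\}$. All members fit both observed blocks. Their completed Gram matrices have the eigenvalues of $Y+I$ together with $r$ zeros. We measure selection by

$$\operatorname{err}(\mathbf s,R)=\big(\mathbb E|C(\mathbf s)-DR|^2\big)^{1/2}.$$

For scale, two independent uniform rotations are at distance about $\sqrt2$ in $|\cdot|$.

### 3.2 A COVARIANCE RESPONSE UNIFORM IN THE RANK

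Let $\mathcal LX=YX+XY$ and $\mathcal B(X)=D\,\mathcal L^{-1}(XY-YX)\,D$. With $X_0=0$, define

$$X_{k+1}=X_k-\alpha_k(\mathcal LX_k+\sqrt{\tau_k}Z_k),\qquad \Omega_k=\alpha_k\mathcal B(\mathbb EX_k^2).\tag{2}$$

Each $\Omega_k$ is antisymmetric. The *forecast frame* is the rotation $\bar Q(\mathbf s)=e^{\varepsilon\Omega_{L-1}}\cdots e^{\varepsilon\Omega_0}$.

**Proposition 1 (Rank-uniform forecast)** *There is $\varepsilon_0(\bar\alpha)>0$ such that every instance and schedule satisfy*

$$\mathbb E|C(\mathbf s)-D\bar Q(\mathbf s)|^2\le K\varepsilon(1+\varepsilon L)\qquad(0<\varepsilon\le\varepsilon_0).$$

Appendix A gives the proof. Write the spectral decomposition as $Y=\sum_iy_iP_i$. Since $\mathcal L$ multiplies block $(i,j)$ by $y_i+y_j$, unrolling Eq. (2) gives

$$P_i\Omega_kP_j=\beta_{ij}\sum_z g_k(y_i+y_z,\,y_j+y_z)\,\mathbb E[P_iZP_zZP_j],\qquad \beta_{ij}=\frac{\sqrt{y_iy_j}\,(y_j-y_i)}{y_i+y_j}.\tag{3}$$

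Here the scalar *reward* $g_k(\kappa,\lambda)$ is defined by

$$g_k=\alpha_kv_k,\qquad v_{k+1}=(1-\alpha_k\kappa)(1-\alpha_k\lambda)v_k+\alpha_k^2\tau_k,\qquad v_0=0.\tag{4}$$

As a check, these formulas reproduce the per-period angles $0.006708\sqrt2$ and $0.007302\sqrt2$ in Theorem 5 of Anonymous (2027).

## 4 UNIVERSAL SELECTION WITH AN OPTIMAL BUDGET

### 4.1 THE LOWER BOUND

**Theorem 2 (Short schedules miss almost every target)** *There is $K_1(\bar\alpha)$ with the following property. Fix $\xi\in(0,1)$, let $r\ge r_0(\xi,\bar\alpha)$ and $0<\varepsilon\le r^{-2}$, and take any rank-$r$ instance. Consider the rotations $R$ for which some schedule with*

$$L\le\varepsilon^{-1}r^2e^{-\Lambda-K_1\sqrt\ell}$$

*achieves $\operatorname{err}(\mathbf s,R)\le\sqrt2-\xi$. They lie in a set of Haar probability at most $e^{-\xi^2r^2/100}$.*

The theorem follows from a count in which neither the rank nor the noise level appears.

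**Proposition 3 (Capacity of a budget)** *Fix any instance, any $\varepsilon>0$ and any $T\ge T_0(\bar\alpha)$. The forecast frames of schedules with $\varepsilon L\le T$ are covered by at most*

$$\exp\Big(T\,e^{\sqrt{\log T\log\log T}+K\sqrt{\log T}}\Big)$$

*balls with centers in $SO(r)$ and $|\cdot|$-radius $K\exp(-\frac12(\log T)^{2/3})$.*

Appendix B proves both statements.

### 4.2 THE MATCHING CONSTRUCTION

A *balanced word* of length $L$ is an ordering of $L/2$ steps at rate $1/10$ and $L/2$ steps at rate $1/5$, all with $\tau=1$. Balanced words of equal length have matched occupation in the sense of Anonymous (2027).

**Theorem 4 (Universal selection by reordering)** *There is an absolute constant $K_2$ such that every sufficiently large rank $r$ has an instance with the following properties. The anchor is noiseless, and $Z$ is uniform on a list of at most $\ell^{3/2}$ matrices. For each $0<\varepsilon\le r^{-2}$, there is an even*

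$$L\le\varepsilon^{-1}r^2e^{-\Lambda+K_2\sqrt\ell}$$

*such that every $R\in SO(r)$ has a balanced word $\mathbf s$ of length $L$ with*

$$\operatorname{err}(\mathbf s,R)\le 2/r+\sqrt\varepsilon\,r\,e^{-\Lambda/2+K_2\sqrt\ell}.$$

The error tends to zero uniformly over this noise range. The iteration is single-example SGD, sampling with replacement from the fixed labels $Y-\sqrt\varepsilon Z$. Only the order depends on the target.

**Corollary 5 (Optimal length)** *Fix $\eta\in(0,\sqrt2)$. Let $L^*$ be the least $L$ such that, on some rank-$r$ instance, every $R\in SO(r)$ has a schedule of length at most $L$ and error at most $\eta$. As $r\to\infty$, uniformly over $0<\varepsilon\le r^{-2}$,*

$$L^*=\varepsilon^{-1}r^2\exp\big(-\Lambda+O(\sqrt\ell)\big).$$

**Origin of the constant.** The following informal account summarizes why the bounds meet. At the relevant precision, the reward in Eq. (4) resolves about $\sqrt\ell$ values of each argument. This gives $m\approx\ell$ controls. Their depth-$d$ products span $m^d$ directions, which are jointly available at amplitude about $m^{-d^2/2}$. A rotation can be assembled from about $r^2$ components of amplitude $1/r$. Equating these amplitudes gives $m^d\approx e^\Lambda$ parameters per unit budget.

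## 5 SCHEDULE DESIGN WITH TWO LEARNING RATES

Color the $r$ coordinates by $0,\dots,n-1$, with class sizes $\lfloor r/n\rfloor$ or $\lceil r/n\rceil$. Let $P_i$ project onto color $i$, and take $y_i=1+i/n$.

A matrix $G$ *uses gap* $\Delta\ge0$ if $P_iGP_{i+\Delta}\ne0$ for some $i$. A finite family $\{G_c\}$ of antisymmetric matrices of norm at most one is *admissible* if no member uses gap zero and each other gap is used by at most $n-1$ members. A rotation has *cost at most $t$* if it is a finite product $\prod_je^{t_jG_{c_j}}$ with $\sum_j|t_j|\le t$.

**Proposition 6 (Two rates implement an admissible family)** *Let $n$ be sufficiently large and $r\ge n$. Every admissible family has a noise law as in Section 3.1, uniform on a list of at most $2n^3$ matrices, with the following property. For $t\ge1$ and $0<\varepsilon\le1$, there is an even $L\le\varepsilon^{-1}te^{Kn\log n}$ such that every rotation $O$ of cost at most $t$ has a balanced word of length $L$ with*

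$$\|\bar Q(\mathbf s)-O\|\le\varepsilon te^{Kn\log n}.$$

**Proposition 7 (Subquadratic synthesis)** *For sufficiently large $r$ and $n=\lfloor\sqrt\ell/\log\ell\rfloor$, there is an admissible family for which every $R\in SO(r)$ is within Frobenius distance $1/r$ of a rotation of cost at most $r^2e^{-\Lambda+K\sqrt\ell}$.*

Appendices C and D prove these propositions, with absolute constants.

**Proof of Theorem 4.** Apply Proposition 6 to the family in Proposition 7, with $t=r^2e^{-\Lambda+K\sqrt\ell}$. Since $n\log n\le\sqrt\ell$, the length is as stated. The implementation error is at most $\varepsilon r^2e^{-\Lambda+O(\sqrt\ell)}$. This bound is below one, and hence below its own square root. Proposition 1, with ceiling $1/5$, bounds the mean squared stochastic error by a quantity of the same form. The triangle inequality and $\|D\|\le2$ finish the proof. □

## 6 DISCUSSION AND LIMITATIONS

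The lower bound constrains any design method that outputs a preset stable schedule for these learners. This includes Checkpoint Response (Anonymous, 2027) when it plans from the initial checkpoint. Exact forecasts and unlimited computation do not avoid the bound. Conversely, matched occupation is an inexpensive restriction. Allowing all stable rates and varying noise levels improves the best universal budget by at most $e^{O(\sqrt\ell)}$.

The upper bound concerns a designed instance. Other instances may be much slower or may not be universal. Its rank threshold is extremely large, so it identifies an asymptotic limit and does not provide a practical training procedure.

The lower bound does not cover feedback from the realized noise, momentum, unstable steps, asymmetric noise or growing condition numbers. We make no claim about neural networks. The $O(\sqrt\ell)$ term in Corollary 5 remains undetermined.

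## 7 CONCLUSION

On a suitable dataset, the order of two learning rates can select any member of a connected isospectral family. For the Gram learners studied here, the optimal budget is $r^2\exp(-(\sqrt2+o(1))\sqrt{\log r\log\log r})$. Both bounds come from the same balance between the number of noncommuting directions and the amplitude at which a stable schedule can use them.

## AI USE STATEMENT

An AI system wrote this paper and its proofs. The proofs have not been machine-checked, and no result relies on a numerical experiment.

## REFERENCES

Anonymous. Training schedule order selects isospectral matrix completions. Submitted to *ICLR*, 2027.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

D. Burgarth, P. Facchi, G. Gramegna, and K. Yuasa. One bound to rule them all: from adiabatic to Zeno. *Quantum*, 6:737, 2022.

K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Annals of Mathematics*, 65, 1957.

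K. C. Chung and T. H. Yao. On lattices admitting unique Lagrange interpolations. *SIAM Journal on Numerical Analysis*, 14, 1977.

A. Damian, T. Ma, and J. D. Lee. Label noise SGD provably prefers flat global minimizers. In *NeurIPS*, 2021.

E. Ferrucci, O. Perrée, and T. Lyons. Concise $(\varepsilon,r)$-representations of a path. arXiv:2607.26281, 2026.

V. Giovannetti, S. Lloyd, and L. Maccone. Quantum random access memory. *Physical Review Letters*, 100:160501, 2008.

V. Jurdjevic and H. J. Sussmann. Control systems on Lie groups. *Journal of Differential Equations*, 12, 1972.

J.-S. Li and N. Khaneja. Control of inhomogeneous quantum ensembles. *Physical Review A*, 73:030302, 2006.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. In *ICLR*, 2022.

S. Lloyd. A potentially realizable quantum computer. *Science*, 261, 1993.

S. Lloyd and R. Maity. Efficient implementation of unitary transformations. arXiv:1901.03431, 2019.

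S. Lloyd and S. Montangero. Information theoretical analysis of quantum optimal control. *Physical Review Letters*, 113:010502, 2014.

S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, 41, 1993.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

D. Poulin, A. Qarry, R. Somma, and F. Verstraete. Quantum simulation of time-dependent Hamiltonians and the convenient illusion of Hilbert space. *Physical Review Letters*, 106:170501, 2011.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

## A EXACT DYNAMICS AND THE FORECAST FRAME

This appendix proves Proposition 1.

**Linear bounds.** On complex matrices with the operator norm, $\|\mathcal L\|\le8$ and $\|e^{-t\mathcal L}\|\le e^{-2t}$. Hence $\|\mathcal L^{-1}\|\le1/2$ and $\|\mathcal B\|\le16$. The identity $(\mathrm{Id}-\alpha\mathcal L)X=(I/2-\alpha Y)X+X(I/2-\alpha Y)$ gives

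$$\|\mathrm{Id}-\alpha\mathcal L\|\le1-c_0\alpha\quad(0\le\alpha\le\bar\alpha),\qquad c_0=2/\bar\alpha-8\in(0,2].\tag{5}$$

In particular, $\|X_k\|\le1/c_0$ and $\|\Omega_k\|\le K$. We also use the telescoping bound

$$\sum_{j<k}t_j\prod_{j<i<k}(1-t_i)\le1\qquad(0\le t_i\le1).\tag{6}$$

**An invariant ball.** Put $\delta=\sqrt\varepsilon$, $A_k=U_kU_k^\top-Y$ and $B_k=-\alpha_k(A_k+\delta\sqrt{\tau_k}Z_k)$. The exact residual update is

$$A^+=(I+B)(Y+A)(I+B)-Y=(\mathrm{Id}-\alpha\mathcal L)A-\alpha\delta\sqrt\tau\,\mathcal LZ+\mathcal N,$$

where $\mathcal N=BA+AB+B(Y+A)B$. This polynomial recursion also makes sense for complex $\delta$.

On the ball $\|A\|\le9|\delta|/c_0$, the term $\mathcal N$ has norm at most $K\alpha|\delta|^2$ and Lipschitz constant at most $K\alpha|\delta|$. By Eq. (5), for $|\delta|\le\delta_0(\bar\alpha)$ the update preserves this ball and is $(1-c_0\alpha/2)$-Lipschitz on it.

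**The frame increment.** For small symmetric $A,B$, define

$$\Psi(A)=D^{-1}\big(D(Y+A)D\big)^{1/2},\qquad \Gamma(A,B)=\Psi(A^+)^{-1}(I+B)\Psi(A).$$

Since $\Psi(A)\Psi(A)^\top=Y+A$, we have $U_k=\Psi(A_k)Q_k$ with $Q_k$ orthogonal. Here $Q_0=I$ and $Q_{k+1}=\Gamma_kQ_k$, where $\Gamma_k=\Gamma(A_k,B_k)$.

Express the square root by a Cauchy integral on a fixed contour around $[1,16]$ in the right half-plane. The Neumann series then shows that $\Psi$ and $\Gamma$ are holomorphic and bounded on complex operator-norm balls, with radius and bound independent of $r$.

Clearly $\Gamma(A,0)=I$. Also $\Gamma(0,B)=I$, because $D(I+B)Y(I+B)D=(D(I+B)D)^2$. On smaller balls, Cauchy's estimates therefore give

$$\|\Gamma(A,B)-I\|\le K\|A\|\|B\|,\qquad \|\mathrm d\Gamma(A,B)\|\le K(\|A\|+\|B\|).\tag{7}$$

For real inputs, $\Gamma$ is orthogonal, so its quadratic term $\Gamma^{(2)}$ is antisymmetric. Write $\Psi(A)=(I+S(A))D$. Then $S(A)$ is symmetric and equals $\mathcal L^{-1}A+O(\|A\|^2)$. Moreover,

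$$(I+B)(I+S(A))=(I+S(A^+))D\Gamma D^{-1}.$$

Subtracting the transpose and keeping quadratic terms gives $[B,\mathcal L^{-1}A]=D\Gamma^{(2)}D^{-1}+D^{-1}\Gamma^{(2)}D$. Thus

$$\Gamma^{(2)}=D\,\mathcal L^{-1}\big([B,\mathcal L^{-1}A]\big)D.$$

To first order, $A_k=\delta\mathcal LX_k$ and $B_k=-\delta\alpha_k(\mathcal LX_k+\sqrt{\tau_k}Z_k)$. The noise $Z_k$ is centered and independent of $X_k$, and $[\mathcal LX,X]=YX^2-X^2Y$. The $\delta^2$ coefficient of $\mathbb E\Gamma_k$ is therefore $\Omega_k$.

The function $\delta\mapsto\mathbb E\Gamma_k$ is holomorphic and bounded, uniformly in $k$. It is even by central symmetry. Consequently

$$\|\mathbb E\Gamma_k-e^{\varepsilon\Omega_k}\|\le K\varepsilon^2.\tag{8}$$

**Accumulation.** Let $j<k$. Contraction on the invariant ball and Eq. (7) give

$$\big\|\mathbb E[\Gamma_k\mid Z_0,\dots,Z_j]-\mathbb E\Gamma_k\big\|\le K\varepsilon\prod_{j<i<k}(1-c_0\alpha_i/2).$$

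The difference $Q_{j+1}-Q_j$ is determined by $Z_0,\dots,Z_j$ and has norm at most $K\varepsilon\alpha_j$. Expand $Q_k-I$ into these differences and use Eq. (6). This yields $\|\mathbb E[(\Gamma_k-\mathbb E\Gamma_k)Q_k]\|\le K\varepsilon^2$.

Together with Eq. (8), this shows that $\|\mathbb EQ_{k+1}-e^{\varepsilon\Omega_k}\mathbb EQ_k\|\le K\varepsilon^2$. Summing gives $\|\mathbb EQ_L-\bar Q\|\le K\varepsilon^2L$. Both $Q_L$ and $\bar Q$ are orthogonal, so

$$\mathbb E|Q_L-\bar Q|^2=\frac2r\operatorname{tr}\big[\bar Q^\top(\bar Q-\mathbb EQ_L)\big]\le K\varepsilon^2L.$$

**Relaxation and the anchor.** Gradient flow obeys $\dot U=-AU$ and $\dot A=-\mathcal LA-2A^2$. For small $\delta_0$, variation of constants gives $\|A(t)\|\le e^{-t}\|A_L\|$. Relaxation therefore moves $U$ by at most $K\delta$. Since $\|\Psi(A_L)-D\|\le K\delta$,

$$\mathbb E|U_\infty-D\bar Q|^2\le K\varepsilon(1+\varepsilon L).$$

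For the anchor, the target is $I$ and $\mathcal B=0$. The same argument bounds $\mathbb E|V_\infty-I|^2$. Finally, $|C-D\bar Q|\le|U_\infty-D\bar Q|+2|V_\infty-I|$. □

## B COUNTING THE SELECTABLE COMPLETIONS

**A fixed family of directions.** Put $\theta=\sqrt{1-c_0\bar\alpha}\in(0,1)$ and $\mathcal M=(\mathrm{Id}-\bar\alpha\mathcal L)/\theta$. Then $\|\mathcal M\|\le\theta$. With $t_i=\alpha_i/\bar\alpha$,

$$X_k=-\sum_{j<k}f_{kj}(\mathcal M)Z_j,\qquad f_{kj}(z)=\alpha_j\sqrt{\tau_j}\prod_{j<i<k}(1-t_i+t_i\theta z).$$

These polynomials have nonnegative coefficients, and Eq. (6) gives $\sum_jf_{kj}(1)\le\bar\alpha/(1-\theta)$. For $p,q\ge0$, define

$$G_{pq}=\tfrac1{32}\mathcal B\big(\mathbb E[(\mathcal M^pZ)(\mathcal M^qZ)+(\mathcal M^qZ)(\mathcal M^pZ)]\big).$$

These antisymmetric matrices do not depend on the schedule, and $\|G_{pq}\|\le\theta^{p+q}$. By independence, $\Omega_k$ is a nonnegative combination of them with coefficient sum $16\alpha_k\sum_jf_{kj}(1)^2\le K$.

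Let $\mathcal O$ be the set of endpoints $Q(1)$ of

$$\dot Q=\sum_{p,q}u_{pq}(t)G_{pq}Q,\qquad Q(0)=I,\qquad \sum_{p,q}|u_{pq}(t)|\le1,\tag{9}$$

over piecewise constant controls. After rescaling time, every forecast frame with budget at most $T$ is a product of $\lceil KT\rceil$ elements of $\mathcal O$.

**Lemma B.1 (One unit of budget)** *For $x\ge x_0(\bar\alpha)$, the set $\mathcal O$ contains an operator-norm $e^{-x}$-net with at most $e^{H(x)}$ elements, where*

$$H(x)=\exp\big(\sqrt{2x\log x}+K\sqrt x\big).$$

**Proof.** Replace each $G_{pq}$ in Eq. (9) by a noncommuting letter of weight $p+q$. The solution is a formal series in words. Its coefficients at length $k$ have absolute sum at most $1/k!$, so its $\ell_1$ norm is at most $e$.

Set all words of total weight above $w=\lceil(x+3)/\log(1/\theta)\rceil$ to zero. This truncation respects multiplication, and the $\ell_1$ norm remains submultiplicative. The discarded words contribute at most $e\theta^w\le e^{-x}/4$ to the matrix solution. It thus suffices to cover the set $\mathcal S$ of truncated series by sets of $\ell_1$ diameter $e^{-x}/2$.

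Let $d_k$ count the surviving words of length below $k$. For $k\le\sqrt x$, exponential weighting gives

$$d_k\le e^{w/\sqrt x}\sum_{k'<k}\big(1-e^{-1/\sqrt x}\big)^{-2k'}\le e^{w/\sqrt x}k(1+\sqrt x)^{2k}\le x^ke^{K\sqrt x}.\tag{10}$$

Let $\mathsf N(\eta)$ be the least number of sets of diameter at most $\eta$ that cover $\mathcal S$. Thus $\mathsf N(2e)=1$. Splitting a control at time $1/2$ expresses its series as $\mathsf D(\Sigma_2\Sigma_1)$, where $\Sigma_1,\Sigma_2\in\mathcal S$ and $\mathsf D$ multiplies words of length $k$ by $2^{-k}$.

Specify a covering set of diameter $\eta$ for each half. The product $\Sigma_2\Sigma_1$ then varies by at most $2e\eta$. After applying $\mathsf D$, its part of length at least $j+4$ varies by at most $2e\,2^{-j-4}\eta\le2^{-j-1}\eta$.

The remaining part lies in a ball of radius $e$ and dimension $d_{j+4}$. Cover that ball by sets of diameter $2^{-j-1}\eta$, using the volume bound. We obtain

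$$\log\mathsf N(2^{-j}\eta)\le2\log\mathsf N(\eta)+d_{j+4}\log(1+8e\,2^j/\eta).\tag{11}$$

Now set

$$h=\sqrt{2x\log x}+\sqrt x,\qquad i_*=\Big\lfloor\frac h{\log2}\Big\rfloor,\qquad j_i=\Big\lfloor\frac{i\log2}{\log x}\Big\rfloor,\qquad \eta_i=2e\,2^{-j_1-\dots-j_i}.$$

Summing the $j_i$ gives $\log(1/\eta_{i_*})=h^2/(2\log x)+O(h)$. This lies in $[x+1,2x]$ for large $x$.

For $i\le i_*$, we have $j_i+4\le\sqrt x$ and $x^{j_i}\le2^i$. Equations (10) and (11) give

$$\log\mathsf N(\eta_i)\le2\log\mathsf N(\eta_{i-1})+2^ie^{K\sqrt x}.$$

Hence $\log\mathsf N(\eta_{i_*})\le i_*2^{i_*}e^{K\sqrt x}$. Since $2^{i_*}\le e^h$, the lemma follows. □

**Proof of Proposition 3.** Write a forecast frame as $O_J\cdots O_1$, with $O_i\in\mathcal O$ and $J=\lceil KT\rceil$. Put $t=\log J$ and $p=e^{-t^{2/3}}$. Use Lemma B.1 to fix a fine net of radius $J^{-2}$ and a coarse net of radius $p/\sqrt J$.

Choose a fine point $F_i$ near $O_i$ and a coarse point $E_i$ near $F_i$. Replacing every $O_i$ by $F_i$ changes the product by at most $1/J$. For independent Bernoulli variables $b_i$ of mean $p$, define

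$$\widehat F_i=E_i+\frac{b_i}p(F_i-E_i).$$

Then $\mathbb E\widehat F_i=F_i$ and $\mathbb E\|\widehat F_i-F_i\|^2\le p/J$. Because $F_i$ is orthogonal, $\mathbb E|\widehat F_iA|^2\le(1+p/J)|A|^2$ for every fixed $A$. Independence gives

$$\mathbb E|\widehat F_J\cdots\widehat F_1-F_J\cdots F_1|^2\le(1+p/J)^J-1\le2p.$$

By Markov's inequality, some outcome has squared error at most $6p$ and $\sum_ib_i\le3pJ$. Such an outcome is determined by the $b_i$, the coarse points, and the fine points with $b_i=1$. The logarithm of the number of possible products is at most

$$J\log2+J\,H(t/2+t^{2/3})+3pJ\,H(2t).$$

For large $t$, we have $pH(2t)\le1$ and $\log H(t/2+t^{2/3})\le\sqrt{t\log t}+K\sqrt t$. Since $t=\log T+O(1)$, this is the claimed count. The balls have radius $\sqrt{6p}+1/J$. Recentering each relevant ball at a forecast frame at most doubles its radius. □

**Proof of Theorem 2.** Take $T=r^2e^{-\Lambda-K_1\sqrt\ell}$. For large $r$, we have $\sqrt{\log T\log\log T}\le\Lambda+\sqrt\ell$. If $K_1$ is large enough, Proposition 3 gives $e^{o(r^2)}$ balls of radius $o(1)$. The error in Proposition 1 is also $o(1)$, because $\varepsilon\le r^{-2}$.

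Since $D\succeq I$, every target in the theorem is within $\sqrt2-\xi/2$ of some center $O$. The identity $|R-O|^2=2-2\operatorname{tr}(O^\top R)/r$ then forces $\operatorname{tr}(O^\top R)\ge\xi r/2$.

We use the following concentration inequality (Meckes, 2019, Theorem 5.17). If $f$ is $\lambda$-Lipschitz in the Frobenius norm and $R$ is Haar distributed on $SO(r)$, then

$$\Pr\{f(R)\ge\mathbb Ef+u\}\le e^{-(r-2)u^2/(24\lambda^2)}.$$

The trace above has mean zero and is $\sqrt r$-Lipschitz. Each center therefore accounts for probability at most $e^{-\xi^2r(r-2)/96}$. A union bound completes the proof. □

## C IMPLEMENTING CONTROLS BY REORDERING

### C.1 TRACKING ALL REWARDS AT ONCE

Let $\mathcal K=\{2+s/n:s=0,\dots,2n-2\}$, and let $\mathcal P$ be its set of two-element subsets. Thus $|\mathcal P|\le2n^2$. Regard the reward $g_k$ in Eq. (4) as a vector in $\mathbb R^{\mathcal P}$.

**Lemma C.1 (Bounded discrepancy)** *For large $n$, there are $\rho\in[e^{-Kn\log n},1]$ and $\bar g\in[10^{-3},1/5]^{\mathcal P}$ with the following property. Put $N=2n^2+4n+4$. For any $u_1,\dots,u_J\in\mathbb R^{\mathcal P}$ of norm at most $\rho$, some balanced word of length $NJ$ satisfies*

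$$\Big\|\sum_{k<jN}(g_k-\bar g)-\sum_{i\le j}u_i\Big\|\le e^{Kn\log n}\qquad(j\le J).$$

**Proof.** Write $a=1/10$ and $b=1/5$, and read words from left to right. For $\{\kappa,\lambda\}\in\mathcal P$, put

$$\chi_a=(1-a\kappa)(1-a\lambda),\qquad \chi_b=(1-b\kappa)(1-b\lambda).$$

Both lie in $[0,0.64]$. The state $v$ stays in $[0,1]$ and is at least $0.01$ after any step. Consider the balanced blocks

$$w=\sigma_1\,a^pb^q\,\sigma_2\,a^{2n-p}b^{2n-q}(ab)^{n^2},\qquad \sigma_1,\sigma_2\in\{ab,ba\},\quad0\le p,q\le2n.$$

Let $v^*$ be the fixed point of the state map for the word $ab$. Let $F(w)\in\mathbb R^{\mathcal P}$ be the total reward of $w$ started at $v^*$. Let $\bar F$ be the average over these blocks, and set $\bar g=\bar F/N$. Its entries lie in the stated interval.

*Isolating monomials.* The words $ab$ and $ba$ both multiply their incoming state by $\chi_a\chi_b$. Their outgoing states differ by

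$$b^2(1-\chi_a)-a^2(1-\chi_b)=ab(b-a)(\kappa+\lambda).$$

As functions of the incoming state, their rewards have slopes that differ by

$$(a+b\chi_a)-(b+a\chi_b)=-ab(b-a)\kappa\lambda.$$

The mixed difference of $F$ over the four choices of $(\sigma_1,\sigma_2)$ is therefore exactly

$$-\big(ab(b-a)\big)^2(\kappa+\lambda)\kappa\lambda\;\chi_a^p\chi_b^q.\tag{12}$$

*Interpolation.* Because $a\ne b$, both $\kappa+\lambda$ and $\kappa\lambda$ are fixed affine functions of $(\chi_a,\chi_b)$. For $\mathsf p\in\mathcal P$, the product

$$\prod_{\mu\in\mathcal K\setminus\mathsf p}(\mu-\kappa)(\mu-\lambda)$$

is thus a polynomial in $(\chi_a,\chi_b)$ of degree below $2n$, with absolute coefficient sum at most $K^n$. It vanishes at every pair other than $\mathsf p$. At $\mathsf p$ its modulus is at least $n^{-4n}$.

By Eq. (12), every coordinate vector of $\mathbb R^{\mathcal P}$ has the form $\sum_wc_wF(w)$, with $\sum_wc_w=0$ and $\sum_w|c_w|\le e^{Kn\log n}$. Perturbing the uniform weights shows that the convex hull of the $F(w)$ contains the ball of radius $3\rho$ about $\bar F$, with $\rho=e^{-Kn\log n}$.

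*Greedy choice.* Every block ends within $0.64^{2n^2}$ of $v^*$ in each coordinate. For large $n$, the actual reward of each block after the first is therefore within $\rho$ of $F(w)$.

Let $\zeta_j$ be the discrepancy vector in the lemma. Choose the next block so that $\langle F(w)-\bar F,\zeta_j\rangle\le-3\rho\|\zeta_j\|$. All increments of $\zeta_j$ have norm at most some $B=n^{O(1)}$. Hence

$$\|\zeta_{j+1}\|^2\le\|\zeta_j\|^2-2\rho\|\zeta_j\|+B^2.$$

This also holds for $j=0$, since $\zeta_0=0$. It follows that $\|\zeta_j\|\le B^2/(2\rho)+B$ for all $j$. The rule uses only the deterministic recursion (4), so the word is fixed before training. □

### C.2 PROOF OF PROPOSITION 6

**Prescribing the noise moments.** For all colors $i<j$ and $z$, let $M_{izj}=P_iM_{izj}P_j$ have norm at most one. Split its singular value decomposition into two pieces, each of rank at most $\lfloor r/n\rfloor$. For each piece $M'$, form one noise matrix as follows.

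- If $z\notin\{i,j\}$, factor $M'=B_1B_2$, where $B_1=P_iB_1P_z$ and $B_2=P_zB_2P_j$ have norm at most one. Take $Z=(B_1+B_1^\top+B_2+B_2^\top)/4$.
- If $z\in\{i,j\}$, take $Z=(P_z+M'+M'^\top)/4$.

In both cases $\|Z\|\le1$. For $i'<j'$, the product $P_{i'}ZP_{z'}ZP_{j'}$ equals $M'/16$ at $(i,z,j)$ and vanishes otherwise.

List these matrices and their negatives. There are at most $2n^3$ entries. The uniform law satisfies $\mathbb E[P_iZP_zZP_j]=\nu_0M_{izj}$, with a common $\nu_0\ge n^{-3}/16$. We may therefore prescribe these moments freely, subject to norm at most $n^{-3}/16$.

**Assigning rewards to generators.** For each gap $\Delta\ge1$, assign distinct nonzero residues modulo $n$ to the generators that use it. Say that $G_c$ *owns* the pair $\{2+s/n,\,2+(s+\Delta)/n\}$ if it uses $\Delta$ and its residue is $s\bmod n$.

Fix $i<j$. As $z$ varies, the pairs $\mathsf p_z=\{y_i+y_z,y_j+y_z\}$ have gap $j-i$ and take every residue once. With $\nu=n^{-6}$, prescribe

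$$\mathbb E[P_iZP_zZP_j]=\frac\nu{\beta_{ij}}P_iG_cP_j\qquad\text{when }G_c\text{ owns }\mathsf p_z.$$

Use zero at unowned nonzero residues. At residue zero, choose the moment that makes $\sum_z\bar g(\mathsf p_z)\,\mathbb E[P_iZP_zZP_j]=0$. Since $\beta_{ij}\ge1/(4n)$, every prescribed moment has norm at most $800n^2\nu$. This is below $n^{-3}/16$ for large $n$.

Equation (3) now takes the form

$$\Omega_k=\mathcal A(g_k-\bar g),\qquad \mathcal A\mathbf 1_c=\nu G_c.$$

Here $\mathcal A$ is a linear map of norm at most $n^{O(1)}$, and $\mathbf 1_c$ indicates the pairs owned by $G_c$. Note that $\|\mathbf 1_c\|\le2n$.

**Following a product.** Put $h=\varepsilon\nu\rho/(2n)$, $J=\lceil t/h\rceil$ and $L=NJ$. This length obeys the stated bound and does not depend on $O$.

A rotation of cost at most $t$ is the endpoint of $\dot O=G(\sigma)O$ on $[0,Jh]$, with $O(0)=I$ and $G(\sigma)\in\{0,\pm G_c\}$. Associate the vectors $0,\pm\rho\mathbf 1_c/(2n)$ with these values. Let $u_j$ be their average on the $j$th interval of length $h$. Then $\|u_j\|\le\rho$, and $\varepsilon\mathcal Au_j$ equals the integral of $G$ over that interval. Take the word supplied by Lemma C.1.

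Its forecast frame is the endpoint of $\dot Q=\widetilde GQ$, where $\widetilde G=\varepsilon N\Omega_k/h$ on successive intervals of length $h/N$. Set $\Phi(\sigma)=\int_0^\sigma(\widetilde G-G)$. At block ends, $\Phi=\varepsilon\mathcal A\zeta_j$. Within a block it changes by at most $K\varepsilon N+h$. Thus $\sup\|\Phi\|\le\varepsilon e^{Kn\log n}$.

Finally, integrate $\frac{d}{d\sigma}(O^\top Q)=O^\top\dot\Phi\,Q$ by parts. Orthogonality gives

$$\|\bar Q-O\|\le\sup\|\Phi\|\Big(1+\int\|G\|+\int\|\widetilde G\|\Big)\le\sup\|\Phi\|\,(1+t+K\varepsilon L).$$

This is the required bound. □

## D SYNTHESIS BELOW THE PARAMETER COUNT

This appendix proves Proposition 7. Throughout, $r$ is sufficiently large. Put

$$m=\lfloor n/8\rfloor^2,\qquad d=\Big\lfloor\sqrt{2\ell/\log(4m)}\Big\rfloor-2,\qquad M=m^d.$$

Since $\log(4m)=\log\ell-O(\log\log\ell)$, we have

$$\log M=\Lambda-o(\sqrt\ell),\qquad (4m)^{(d+1)(d+2)/2}\le r.\tag{13}$$

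Write $x\wedge y=xy^\top-yx^\top$.

### D.1 MANY SMALL ROTATIONS FROM A TREE

Take the alphabet $\{1,\dots,\lfloor n/8\rfloor\}^2$, which has $m$ letters. The vertices are the words of length at most $d$ and one extra vertex $o$. Words of length $k$ form *level $k$*. For each letter $\gamma$ and parity $\iota$, define

$$G_o=e_\emptyset\wedge e_o,\qquad G_{\gamma,\iota}=\sum_{v}e_{v\gamma}\wedge e_v.$$

The sum runs over words $v$ whose length is below $d$ and has parity $\iota$. Each generator acts on disjoint planes and has norm one. For $x\perp e_o$, let $E(x)=\exp(x\wedge e_o)$.

**Lemma D.1 (Exact leaf rotations)** *If $x$ is supported on level $d$ and $\|x\|\le(4m)^{-d(d+1)/2}$, then $E(x)$ has cost at most $1+2md$ in the tree generators.*

**Proof.** Let $0<\vartheta\le s\le1$ and $k<d$. Suppose $E(x')$ has cost at most $c$ whenever $x'$ lies on level $k$ and $\|x'\|\le\vartheta/s$. We show that $E(x)$ has cost at most $2ms+4mc$ whenever $x$ lies on level $k+1$ and $\|x\|\le\vartheta$.

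Write $f=E(x/2)e_o=f_oe_o+\sum_\gamma f_\gamma$, where $f_\gamma$ is supported on words ending in $\gamma$. Then $f_o\ge\cos(1/2)$ and $\|f_\gamma\|\le\vartheta/2$. We move $f$ to $e_o$ one letter at a time.

For a letter $\gamma$, let $G=G_{\gamma,\,k\bmod2}$, and let $\phi$ be the level-$k$ vector with $G\phi=f_\gamma$. Perform three operations.

1. Rotate in the plane of $e_o$ and $\phi$ to create the component $\phi\cot s$.
2. Apply $e^{-sG}$. This sends $\phi\cot s+f_\gamma$ to $\phi/\sin s$, and fixes $e_o$ and every other $f_{\gamma'}$.
3. Rotate in the plane of $e_o$ and $\phi$ to absorb $\phi/\sin s$ into $e_o$.

Each completed round removes $f_\gamma$ and does not decrease the coefficient of $e_o$. The angles in operations 1 and 3 therefore have sine at most

$$\frac{\vartheta/2}{\cos(1/2)\sin s}\le0.7\,\vartheta/s\le\sin(\vartheta/s).$$

The hypothesis applies to both. We obtain a rotation $g$ with $gf=e_o$ and cost at most $ms+2mc$.

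Let $\mathsf R=I-2e_oe_o^\top$. Conjugation by $\mathsf R$ fixes or negates each tree generator, so $\mathsf Rg\mathsf R$ obeys the same cost bound as $g$. The product of two reflections gives

$$g^{-1}(\mathsf Rg\mathsf R)=(I-2ff^\top)(I-2e_oe_o^\top)=E(x).$$

This proves the inductive step.

Take $s_k=(4m)^{k-d}$ and $\vartheta_k=s_0\cdots s_k$. On level zero, angles up to $\vartheta_0$ have cost at most $s_0$. By induction, angles up to $\vartheta_k$ on level $k$ have cost at most $(1+2mk)s_k$. The case $k=d$ is the lemma. □

**Embedding the trees.** Give $o$ color $1$ and the empty word color $0$. Appending a letter $(i,j)$ adds $i$ to the color modulo $n$. The corresponding edges have gap $i$ or $n-i$, and the gap determines $i$. No tree generator uses gap zero, and every other gap is used by at most $n/4+1$ of them.

The tree has at most $3M$ vertices. We can therefore embed $N_0=\lfloor r/(3Mn)\rfloor$ disjoint copies in the coordinates while preserving colors. Let each generator act on all copies at once.

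Let $\mathcal V$ consist of the matrices that act as the same $x\wedge e_o$ on every copy, with $x$ on level $d$, and vanish elsewhere. This space has dimension $M$. The element corresponding to $x$ has squared Frobenius norm $2N_0\|x\|^2$.

### D.2 MOVING THE TREES

**Signed permutations.** Let $\mathsf T_{uv}=\exp(\frac\pi2e_v\wedge e_u)$. A *layer* is a product of such quarter-turns on disjoint pairs. It is *proper* if each pair has two different colors. A proper layer equals $e^{\pi G/2}$, where $\|G\|\le1$ and $G$ does not use gap zero.

Every signed permutation matrix of determinant one is a product of four layers. Indeed, its permutation is a product of two involutions, which two layers implement up to signs. What remains is a diagonal matrix with an even number of minus signs, and this is the square of a layer.

Each layer is in turn a product of at most thirteen proper layers. First separate its two-colored pairs. Split the other pairs into four layers, each occupying at most a third of every color class. Within one of these, give each pair $(u,v)$ of color $i$ its own unused coordinate $w$ of color $i+1\bmod n$. Then apply $\mathsf T_{uv}=\mathsf T_{wv}\mathsf T_{uw}\mathsf T_{wv}^{-1}$ to all pairs in parallel.

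Thus any fixed signed permutation of determinant one has bounded cost after we add at most $52$ generators. We do this for the eleven signed permutations below. Each gap is then used at most $n/4+O(1)$ times, so the family is admissible.

**Eleven routing operations.** Choose $q$ with $2^q\le r<2^{q+1}$. The trees occupy at most $r/n$ coordinates. Take a set $W$ of $2^q$ coordinates containing them, and identify $W$ with $\mathbb F_2^q$.

Five operations act on $W$: the cyclic shift of the bits, the swap of the first two bits, $x_1\mapsto x_1+x_2$, $x_1\mapsto x_1+1$, and multiplication by $(-1)^{x_1x_2}$. An operation that ignores some bit consists of two identical blocks and has determinant one. This covers the last four, and the shift is a product of bit swaps.

By Gaussian elimination, every affine bijection of $W$ has cost $q^{O(1)}$. So does multiplication by $(-1)^f$ for any polynomial $f$ of degree at most two. Indeed, $f$ is a sum of $O(q^2)$ terms $(x_i+c)(x_j+c')$ with $i\ne j$, each an affine transform of $x_1x_2$.

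For the other six operations, divide all coordinates into four groups of size at most $2^{q-1}$. For each pair of groups, fix a permutation that maps $W$ onto a set containing both. Composing with a transposition inside $W$, if necessary, makes it even.

**Lemma D.2 (Every direction is visible)** *Put $\mu=M/(3r^2)$. For every antisymmetric $\Xi$, there is a rotation $S$ of cost $\ell^{O(1)}$ such that the Frobenius projection of $\Xi$ onto $S\mathcal VS^\top$ has squared norm at least $\mu\|\Xi\|_F^2$.*

**Proof.** For one of the six permutations $\Pi$, the restriction $\Xi'$ of $\Pi^\top\Xi\Pi$ to $W\times W$ satisfies $\|\Xi'\|_F^2\ge\|\Xi\|_F^2/6$. Let $S'$ apply a uniform affine bijection $\varphi$ and then the signs $(-1)^f$, where $f$ is an independent uniform polynomial of degree at most two.

These signs are four-wise independent. To see this, translate one of four distinct points to zero and call the others $v_1,v_2,v_3$. Choose linear forms with $l_1(v_1)=l_1(v_2)=1$ and $l_2(v_3)=1$. The polynomial $(1+l_1)(1+l_2)$ equals one at zero and vanishes at the other three points. Evaluation at the four points is therefore surjective.

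For $V\in\mathcal V$ with $\|V\|_F=1$,

$$\langle S'VS'^\top,\Xi'\rangle=2\sum_{u<v}(-1)^{f(u)+f(v)}V_{\varphi^{-1}u,\varphi^{-1}v}\,\Xi'_{uv}.$$

The cross terms in its square have mean zero. The map $\varphi^{-1}$ sends each ordered pair of distinct points to a uniform such pair. Hence

$$\mathbb E\langle S'VS'^\top,\Xi'\rangle^2=\frac{2\|\Xi'\|_F^2}{2^q(2^q-1)}\ge\frac{\|\Xi\|_F^2}{3r^2}.$$

Sum over an orthonormal basis of $\mathcal V$, and choose $S'$ with sum at least its mean. Take $S=\Pi S'$. □

### D.3 DESCENT TO THE TARGET

Give $SO(r)$ the geodesic distance induced by the Frobenius norm. Its geodesics are translates of one-parameter subgroups, and its diameter is at most $\pi\sqrt r$. The derivative of the exponential at $A$ is $B\mapsto\int_0^1e^{sA}Be^{(1-s)A}\,ds$. Consequently $\operatorname{dist}(e^A,e^B)\le\|A-B\|_F$ for antisymmetric $A,B$.

Start from $O=I$. At each step, write $O^{-1}R=e^\Xi$ with $\|\Xi\|_F=\operatorname{dist}(O,R)$, and choose $S$ by Lemma D.2. Let $X\in S\mathcal VS^\top$ point along the projection of $\Xi$, with $\|X\|_F=\sqrt\mu\,\|\Xi\|_F$. Then $\langle X,\Xi\rangle\ge\|X\|_F^2$, so

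$$\operatorname{dist}(Oe^X,R)^2\le\|\Xi-X\|_F^2\le(1-\mu)\operatorname{dist}(O,R)^2.$$

Replace $O$ by $Oe^X$.

It remains to bound the cost of this step. Let $x$ be the level-$d$ vector corresponding to $S^\top XS$. Using $2N_0\ge r/(3Mn)$ and Eq. (13),

$$\|x\|\le\sqrt{\frac{\mu\pi^2r}{2N_0}}\le\frac{\pi M\sqrt n}r\le\frac{(4m)^{d+1}}r\le(4m)^{-d(d+1)/2}.$$

Lemma D.1 applies on all copies at once. Including $S$ and $S^\top$, the rotation $e^X$ has cost $\ell^{O(1)}$.

After $\lceil4\ell/\mu\rceil$ steps,

$$\|O-R\|_F\le\operatorname{dist}(O,R)\le\pi\sqrt r\,r^{-2}\le1/r.$$

The total cost is $r^2M^{-1}\ell^{O(1)}$. By Eq. (13), this is at most $r^2e^{-\Lambda+K\sqrt\ell}$, which proves Proposition 7. □
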